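# Rational covariance extension for stochastic linear switched systems with i.i.d. switching: a complete parameterization of the ARMAX solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partial stochastic realization of linear switched systems with observed i.i.d. switching and white inputs. Given finitely many covariances that form a positive definite covariance matrix, we parameterize all stable, stably invertible switched ARMAX models of the corresponding order that reproduce them. The parameterization is an analytic diffeomorphism, computed by a differential equation that never breaks down. It holds for any number of modes, inputs and outputs. For one mode and one output it is the classical parameterization by spectral zeros. In general, every stable moving-average part can be prescribed, but it need not determine the model, even with two modes and a scalar output.

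## I. Introduction

A *stochastic linear switched system (LSS)* is a model
$$
\begin{aligned}
x(t+1)&=A_{\theta(t)}x(t)+B_{\theta(t)}u(t)+K_{\theta(t)}v(t),\\
y(t)&=Cx(t)+Du(t)+Fv(t),
\end{aligned}\tag{1}
$$
with output $y(t)\in\mathbb R^n$, white input $u(t)\in\mathbb R^{n_u}$, white noise $v$, and observed i.i.d. switching $\theta(t)\in\Sigma=\{1,\dots,m\}$. This paper asks which such systems of bounded order reproduce a given finite list of covariances.

**Motivation and context:** Rouphael, Mejari, Petreczky and Belkoura [1] proved that minimal LSSs in innovation form exist and are unique. They compute them from finitely many covariances by a Ho–Kalman step and a Riccati iteration. Their guarantee presupposes that the covariances come from an LSS of the chosen dimension.

Covariances estimated from a finite record, or generated by a larger system, need not have this property. Even for $m=1$, the Ho–Kalman model can then fail to be stable or to define a covariance sequence [5].

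For $m=1$, this difficulty is the subject of Kalman's rational covariance extension problem [6]. In the scalar case, Georgiou [7] showed that any positive list of $N+1$ covariances is matched by an ARMA model of order $N$ with any prescribed stable numerator. Byrnes, Lindquist, Gusev and Matveev [8] proved that this model is unique. Thus stable polynomials label all solutions, bijectively and smoothly. We seek such a description for switched systems.

**Contribution:** Fix a finite set of mode sequences that is closed under taking contiguous subwords. Consider the stable, stably invertible switched ARMAX models whose coefficients are supported on this set. For positive definite covariance data on the same set, we prove the following.

1. The matching models are in analytic bijection with the stable monic numerators, and so form a manifold diffeomorphic to a Euclidean space.
2. The bijection is computed by an explicit differential equation, which conserves a measure of stable invertibility. For a fixed label, the noise filter moves along a path of relative length logarithmic in the conditioning of the data. For $m=n=1$ we recover [8].
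3. Every stable monic numerator occurs in some matching model. With two modes and one output, however, at least three matching models can share a numerator. The direct analogue of [8] is therefore false.

The positive results also hold for covariances of the outputs of switched filter banks. The complexity constraint throughout is the ARMAX order. We do not describe all LSSs of a given state dimension.

**Related work:** Realization from complete covariance sequences is treated in [1], [2], and finite-sample errors of the Ho–Kalman step in [4]. The partial realization theory in [3] is deterministic and has no positivity constraint.

For $m=1$, the scalar theory extends to Nevanlinna–Pick data [9]. For vector outputs, solutions with scalar numerators are parameterized in [10]. Existence results for matrix numerators appear in [7], [11], [12], and a Riccati-type formulation in [13]. We know of no earlier bijective parameterization of all stably invertible vector ARMA solutions. Our main theorem thus appears to be new already for $m=1$, $n>1$.

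The covariances of (1) form multi-Toeplitz matrices. Popescu developed their factorization and maximum entropy theory [14], [15], and Lemma 1(2) is a version of his Fejér–Riesz theorem.

We borrow three further ideas. The degree argument for existence is Georgiou's [7]. Continuation methods for covariance extension appear in [16], and log-determinant barriers for sums of squares in [17]. The new ingredient is the commutator equation (8), which makes continuation possible when the numerator cannot be held fixed.

## II. Technical preliminaries

**Switching and noise:** Let $p_\sigma=\mathcal P(\theta(t)=\sigma)>0$. For a process $r$ and a word $w=\sigma_1\cdots\sigma_j\in\Sigma^*$, put
$$
(\zeta_\sigma r)(t)=p_\sigma^{-1/2}\chi(\theta(t-1)=\sigma)\,r(t-1),\qquad \zeta_w=\zeta_{\sigma_j}\cdots\zeta_{\sigma_1},
$$
where $\chi$ is the indicator function. The empty word is $\epsilon$. Then $\zeta_wr$ is the process $z^r_w$ of [1], and we write $\Lambda_w^{r,s}=E[r(t)(\zeta_ws)(t)^T]$.

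We assume that $[e^T,u^T]^T$ is a white noise with respect to $\theta$ in the sense of [1], with identity covariance. The entries of its images under the $\zeta_w$, at a fixed time, are then orthonormal.

**Series:** We regard the $\zeta_\sigma$ as noncommuting variables. For series $f=\sum_wf_w\zeta_w$ with real matrix coefficients, let $\langle f,g\rangle=\sum_w\operatorname{tr}f_wg_w^T$, with norm $\|f\|$.

Let $\|f\|_1$ be the sum of the norms of the homogeneous parts of $f$, and let $\mathcal A$ be the Banach algebra of series with $\|f\|_1<\infty$. Then
$$
\|fg\|\le\min\{\|f\|_1\|g\|,\ \|f\|\,\|g\|_1\}.
$$
Write $L_fg=fg$, and denote adjoints by $T$. The $L_{\zeta_\sigma}$ are isometries with orthogonal ranges, so for $f\in\mathcal A$
$$
L_f^TL_f=L_g+L_g^T-L_{g_\epsilon},\qquad g=L_f^Tf\in\mathcal A. \tag{2}
$$

A series is *rational* if $f_{\sigma s}=CA_sB_\sigma$ for some matrices, where $A_s$ is ordered like $\zeta_s$. The inverse of a rational series with invertible constant term is rational. We use the following fact [2, Theorem 6].

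**(R)** In a minimal realization of a square summable rational series, $\sum_\sigma A_\sigma\otimes A_\sigma$ is a Schur matrix. In particular, the series lies in $\mathcal A$.

**Windows:** A *window* is a finite-dimensional space $\mathcal K\subset\mathcal A$ of scalar series that contains $1$ and is invariant under the adjoints of left and right multiplication by each $\zeta_\sigma$. Its elements are rational. Put $d=\dim\mathcal K$.

The main example is a *word window*, spanned by the $\zeta_w$ for $w$ in a finite set closed under contiguous subwords. The window of all words of length at most $N$ is $\mathcal K_N$. Other windows correspond to filter banks.

Let $P$ be the entrywise orthogonal projection onto $\mathcal K$, and $P^\perp=I-P$. Since $\mathcal K^\perp$ is invariant under multiplication on both sides,
$$
P(fg)=P\big((Pf)(Pg)\big),\qquad (Pf)_\epsilon=f_\epsilon .
$$
For a row $x$ with entries in $\mathcal K$, let $R_fx=P(xf)$. Operators on rows act on matrices row by row. We have
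$$
R_{fg}=R_gR_f,\qquad (R_f+R_f^T)I=Pf+f_\epsilon^T. \tag{3}
$$

**Stable series:** A square series is *stable* if it and its inverse lie in $\mathcal A$. For scalar polynomials and $m=1$, this means having no zero in the closed unit disk. Define
$$
\begin{aligned}
\mathcal E&=\{f\in\mathcal K^{n\times n}: f_\epsilon\text{ is lower triangular}\},\\
\mathcal G&=\{f\in\mathcal E: f\text{ is stable and }f_\epsilon\text{ has positive diagonal}\},\\
\mathcal N&=\{f\in\mathcal G:f_\epsilon=I\},\\
\mathcal Q&=\{L_f+L_f^T:f\in\mathcal E\},\qquad \mathcal T=\{R_f+R_f^T:f\in\mathcal E\}.
\end{aligned}
$$
An element of $\mathcal Q$ or $\mathcal T$ is determined by its value $f+f_\epsilon^T$ at $I$. Both spaces therefore have the dimension of $\mathcal E$. By (2), $L_x^TL_x\in\mathcal Q$ for every $x\in\mathcal K^{l\times n}$. Let $\mathcal Q_+$ be the cone of positive invertible elements of $\mathcal Q$.

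**Lemma 1.**
1. $\mathcal G$ is open in $\mathcal E$, and each set $\{a\in\mathcal G:\|a\|,\|a^{-1}\|\le\kappa\}$ is compact.
2. The map $b\mapsto L_b^TL_b$ is an analytic diffeomorphism from $\mathcal G$ onto $\mathcal Q_+$.
3. $\mathcal N$ is diffeomorphic to $\mathbb R^{n^2(d-1)}$.

All proofs are in the Appendix.

## III. Switched ARMAX models

**Definition 1 (Models).** A *model* is a triple $(a,b,c)\in\mathcal M=\mathcal G\times\mathcal N\times\mathcal K^{n\times n_u}$. Its output is defined by $ay=be+cu$, that is,
$$
y=Ve+Uu,\qquad V=a^{-1}b,\quad U=a^{-1}c.
$$
We call $b$ the *numerator*.

As in [8], we parameterize fractions and allow common factors.

**Lemma 2.** The output of a model has a realization (1) in innovation form, of dimension at most $nd$, such that both the system and its predictor are mean-square stable.

**Definition 2 (Covariance data).** The *data* of an output $y$ on $\mathcal K$ are $\lambda=(T,H)\in\mathcal T\times\mathcal K^{n\times n_u}$, where
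$$
T=R_f+R_f^T,\quad f=\tfrac12\Lambda_\epsilon^{y,y}+\sum_{w\ne\epsilon}\Lambda_w^{y,y}\zeta_w,\qquad H=P\sum_w\Lambda_w^{y,u}\zeta_w .
$$
An arbitrary pair $(T,H)$ in this space is *positive* if
$$
\Gamma=\begin{bmatrix}T&R_H^T\\R_H&I\end{bmatrix}\succ0,\quad\text{equivalently}\quad \Delta=T-R_H^TR_H\succ0 .
$$
The positive pairs form an open convex set $\mathcal C$.

For a word window, $\lambda$ simply lists $\Lambda_w^{y,y}$ and $\Lambda_w^{y,u}$ for the words of the window. The matrix $\Gamma$ is then the joint covariance of the corresponding $\zeta_wy$ and $\zeta_wu$.

For a model and rows $x,x'$ over $\mathcal K$, we have $H=PU$ and
$$
\langle\Delta x,x'\rangle=\langle xV,x'V\rangle+\langle P^\perp(xU),P^\perp(x'U)\rangle. \tag{4}
$$
The data of a model are therefore positive, and they define an analytic map $\Lambda:\mathcal M\to\mathcal C$. The *rational covariance extension problem* is to describe $\Lambda^{-1}(\lambda)$ for $\lambda\in\mathcal C$.

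**Lemma 3.** The map $(a,b,c)\mapsto(\Lambda(a,b,c),b)$ from $\mathcal M$ to $\mathcal C\times\mathcal N$ is proper. The models matching the white data $\lambda_0=(I,0)$ are exactly the triples $(\beta,\beta,0)$ with $\beta\in\mathcal N$.

**Remark 1 (Order and dimension).** Let $m\ge2$, $\mathcal K=\mathcal K_N$, $N\ge1$ and $j=\lfloor N/2\rfloor$. Every nonzero entry of the Hankel matrix of $[a,b,c]$ has a row word or a column word of length at most $j$. The construction in Lemma 2, started from a minimal realization of $[a,b,c]$, thus gives dimension at most $2(3n+n_u)m^j$.

Conversely, the block $[\Lambda^{y,y}_{sw}]_{|w|=j,\,|s|=N-j}$ has free entries and factors through the state space of any matching LSS. Generic data therefore require dimension at least $nm^j$. For such data, every ARMAX solution has minimal dimension up to a factor independent of $m$ and $N$.

## IV. Parameterization of all matching models

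We shall transport the solutions for white data, known from Lemma 3, to arbitrary positive data. To do so we must keep the numerator stable.

### A. A barrier for the numerator

For a symmetric operator $\Omega$ on $\mathcal K^{1\times n}$, define $\Pi(\Omega)\in\mathcal Q$ by
$$
\langle f,\Pi(\Omega)I\rangle=\operatorname{tr}(\Omega R_f)\quad\text{for all }n\times n\text{ series }f\in\mathcal A. \tag{5}
$$
If $\Omega=\sum_ix_i\otimes x_i$ and $x$ is the matrix with rows $x_i$, then $\Pi(\Omega)=L_x^TL_x$. By linearity, $\Pi$ is well defined. For $m=n=1$ and $\mathcal K_N$, it sums the diagonals of $\Omega$.

For $b\in\mathcal N$, consider the finite-dimensional convex problem
$$
\Psi(b)=\min\big\{\operatorname{tr}(\Omega-I)-\log\det\Omega:\ \Omega\succ0,\ S=S^T\in\mathbb R^{n\times n},\ \Pi(\Omega)=L_b^TSL_b\big\}. \tag{6}
$$

**Lemma 4.** Problem (6) has a unique minimizer $(\Omega,S)$. It is analytic in $b$, and $S\succ0$. The sublevel sets of $\Psi$ are compact in $\mathcal N$.

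That is, $\Psi$ tends to infinity when the numerator approaches instability.

### B. The continuation algorithm

Let $(\dot a,\dot b,\dot c)$ be a tangent vector to $\mathcal M$, and put
$$
k=V^{-1}\dot V=b^{-1}(\dot b-\dot aV),\qquad J=\tfrac12(R_k-R_k^T).
$$
Given a velocity $\dot\lambda$ of the data, we impose
$$
d\Lambda(\dot a,\dot b,\dot c)=\dot\lambda, \tag{7}
$$
$$
L_{\dot b}^TSL_b+L_b^TSL_{\dot b}+L_b^TZL_b=\Pi(J\Omega-\Omega J). \tag{8}
$$
Here $(\Omega,S)$ solves (6), and the symmetric $n\times n$ matrix $Z$ is an extra unknown. Equations (7)–(8) are linear. They have $2\dim\mathcal E+dnn_u$ scalar unknowns and equally many equations.

**Lemma 5.** At every model, (7)–(8) has a unique solution, which is analytic in the model and linear in $\dot\lambda$. It satisfies
$$
d\Psi(\dot b)=0,\qquad \|k\|\le C_*\,\|\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\|_{\rm op},
$$
where $C_*$ depends only on $\mathcal K$, $n$ and $\Psi(b)$.

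> **Algorithm 1: Covariance extension**
>
> **Input:** data $\lambda\in\mathcal C$ and a label $\beta\in\mathcal N$.
>
> 1. Start at $s=0$ from the model $(\beta,\beta,0)$.
> 2. Follow the vector field (7)–(8), with $\dot\lambda=\lambda-\lambda_0$, up to $s=1$.
>
> **Output:** the final model $\Theta(\lambda,\beta)$.

### C. Main result

**Theorem 1 (Complete parameterization).** Let $m,n\ge1$ and $n_u\ge0$, and let $\mathcal K$ be any window.

1. For every $\lambda\in\mathcal C$ and $\beta\in\mathcal N$, the trajectory in Algorithm 1 exists in $\mathcal M$ on all of $[0,1]$. The model $\Theta(\lambda,\beta)$ matches $\lambda$, and its numerator $b$ satisfies $\Psi(b)=\Psi(\beta)$.
2. The map $\Theta:\mathcal C\times\mathcal N\to\mathcal M$ is an analytic diffeomorphism. In particular, every model matching $\lambda$ has exactly one label, and $\Lambda^{-1}(\lambda)$ is diffeomorphic to $\mathbb R^{n^2(d-1)}$.
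3. If $\gamma_-$ and $\gamma_+$ are the extreme eigenvalues of the matrix $\Gamma$ of $\lambda$, then
$$
\int_0^1\|V^{-1}\dot V\|\,ds\le C_*\big(|\log\gamma_-|+|\log\gamma_+|\big),
$$
where $C_*$ depends only on $\mathcal K$, $n$ and $\Psi(\beta)$.
4. If $m=n=1$ and $\mathcal K=\mathcal K_N$, the numerator of $\Theta(\lambda,\beta)$ is $\beta$. For any word window, the numerator of $\Theta(\lambda,I)$ is $I$.

That is, the covariances and the label are independent global coordinates on the set of models. By part 4, they extend the coordinates of [8], and the label $I$ selects the switched ARX solution.

**Remark 2 (Relationship with [1]).** Apply Algorithm 1 to empirical covariances. Whenever they are positive, it returns a mean-square stable LSS in innovation form, with a mean-square stable predictor, that reproduces them exactly. No assumption on the dimension of the data generator is needed. If the empirical data converge to $\lambda\in\mathcal C$, the models converge to $\Theta(\lambda,\beta)$.

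## V. Prescribing the numerator

Algorithm 1 lets the numerator move. The next result shows what happens if it is prescribed.

**Theorem 2.**
1. For every window, every $\lambda\in\mathcal C$ and every $b\in\mathcal N$, some model with numerator $b$ matches $\lambda$.
2. Let $m=2$, $n=1$, $n_u=0$ and $\mathcal K=\mathcal K_N$, with $N$ sufficiently large. There are $b\in\mathcal N$ and a nonempty open set of positive data, each matched by at least three models with numerator $b$.

The three models have different noise filters $a^{-1}b$, so the ambiguity is not caused by cancelling factors.

## VI. Example

Take $n=1$, $n_u=0$ and $\mathcal K_1$. The data $\Lambda^{y,y}_\epsilon=1$, $\Lambda^{y,y}_\sigma=\ell_\sigma$ are positive exactly when the vector $\ell\in\mathbb R^m$ has $|\ell|<1$. Write
$$
a=q^{-1/2}\Big(1-\sum_\sigma\alpha_\sigma\zeta_\sigma\Big),\qquad b=1-\sum_\sigma\varphi_\sigma\zeta_\sigma,\qquad |\varphi|<1.
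$$
The matching conditions are
$$
\alpha=\ell+q\varphi,\qquad (1-q)(1-q|\varphi|^2)=|\ell|^2,
$$
with exactly one root $q\in(0,1]$. The solution set is an open $m$-dimensional ball, as Theorem 1 predicts. At this order the numerator still determines the model.

## VII. Conclusion

For i.i.d. switching, white inputs and positive data, we parameterized all stable, stably invertible ARMAX extensions on a given window. The numerator can always be prescribed, but it does not label the solutions in general. Two questions remain open: whether a bijective parameterization can be obtained from a single convex program, and how to describe all matching LSSs of a given state dimension.

## Appendix

### A. Proof of Lemma 1

We use the following observation.

**(U)** If $g_\epsilon$ is lower triangular with positive diagonal and $\|g\|^2=\|g^{-1}\|^2=n$, then $g=I$.

Indeed, the diagonal entries $t_i$ of $g_\epsilon$ already contribute $\sum_i(t_i^2+t_i^{-2})\ge2n$ to the sum of the two squared norms.

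**Part 1.** The Neumann series in $\mathcal A$ shows that $\mathcal G$ is open and that inversion is analytic. Suppose $a_j\to a$, with $\|a_j^{-1}\|\le\kappa$. Then $a_\epsilon$ is invertible and $a_j^{-1}\to a^{-1}$ coefficientwise. Fatou's lemma gives $\|a^{-1}\|\le\kappa$. Since $a^{-1}$ is rational, (R) gives $a\in\mathcal G$.

**Part 2.** The derivative in the direction $g\in\mathcal E$ is $L_b^T(L_h+L_h^T)L_b$, where $h=gb^{-1}$. If it vanishes, then $h+h_\epsilon^T=0$. As $h_\epsilon$ is lower triangular, $h=0$. The dimensions agree, so the map is a local diffeomorphism.

If $\varepsilon I\preceq L_b^TL_b\preceq\varepsilon^{-1}I$, then $\|b\|^2,\|b^{-1}\|^2\le n/\varepsilon$. By part 1 the map is proper, and hence a covering of the convex set $\mathcal Q_+$. By (U), the identity has exactly one preimage.

**Part 3.** For $b\in\mathcal N$, let $M$ be the lower triangular matrix with positive diagonal such that $M^T(\sum_wb_w^Tb_w)M=I$. By part 2, $b\mapsto L_{bM}^TL_{bM}$ is a diffeomorphism onto $\{X\in\mathcal Q_+:(XI)_\epsilon=I\}$. This is a nonempty open convex subset of an affine space of dimension $n^2(d-1)$. ∎

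### B. Proof of Lemma 2

The series $[-a,b,c]$ has a realization on $\mathcal K^{n\times1}$. Take $A_\sigma$ to be the adjoint of right multiplication by $\zeta_\sigma$, let $B_\sigma=A_\sigma[-a,b,c]$, and let $C$ extract the constant term. Since $a_\epsilon$ is invertible, we can eliminate $y$ from $-ay+be+cu=0$. This realizes $[V,U]$ in the same dimension.

Pass to a minimal realization and divide the matrices of mode $\sigma$ by $\sqrt{p_\sigma}$. By (R), the result is a mean-square stable system (1), with $v=a_\epsilon^{-1}e$ and $F=I$.

Since $e=b^{-1}(ay-cu)$, the pasts of $(y,u)$ and $(e,u)$ span the same space. Hence $v$ is the innovation. The predictor $(A_\sigma-K_\sigma C,[K_\sigma,B_\sigma-K_\sigma D],C)$ is again reachable and observable. Its series is $[I,-D]-a_\epsilon^{-1}b^{-1}[a,-c]\in\mathcal A$, so it is mean-square stable by (R). ∎

### C. Proof of Lemma 3

Every model satisfies
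$$
\langle\Delta a,a\rangle=\|b\|^2,\qquad \|a^{-1}\|\le\|V\|\,\|b^{-1}\|_1,\qquad \|V\|^2\le\langle TI,I\rangle,\qquad c=P(aH).
$$
These bound $a$, $a^{-1}$ and $c$ over any compact subset of $\mathcal C\times\mathcal N$. Properness follows from Lemma 1(1).

Clearly $(\beta,\beta,0)$ matches $\lambda_0$. Conversely, suppose that $(a,b,c)$ matches $\lambda_0$. Then $c=0$, and for every $f\in\mathcal A$
$$
\langle fa,a\rangle=\langle P(fa),a\rangle=\langle P(fa)V,aV\rangle=\langle fb,b\rangle .
$$
By (2), $\|fa\|=\|fb\|$ for every $f\in\mathcal A$. Taking $f=a^{-1}$ and $f=b^{-1}$ gives $\|V\|^2=\|V^{-1}\|^2=n$. By (U), $V=I$. ∎

### D. Proof of Lemma 4

For small $\varepsilon>0$, Lemma 1(2) gives $x$ with $L_b^TL_b-\varepsilon\Pi(I)=L_x^TL_x$. Hence $\Omega=\varepsilon I+\sum_ix_i\otimes x_i$ and $S=I$ are feasible.

The map $\Pi$ is onto, again by Lemma 1(2). The constraint in (6) therefore defines a subspace of constant dimension that depends analytically on $b$, and on which $\Omega$ determines $S$. The objective has a positive definite Hessian in $\Omega$ and compact sublevel sets in $\{\Omega\succ0\}$. Thus the minimizer exists and is unique. It is analytic by the implicit function theorem.

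Suppose $\Omega\succeq\varepsilon I$. Then we can write $\Omega=\sum_ix_i\otimes x_i$ so that the $x_i$ include the $n$ constant rows of $\sqrt\varepsilon I$. It follows that $\Pi(\Omega)\succeq\varepsilon I$, and hence that $S\succ0$.

Write $S=M^TM$, with $M$ lower triangular and of positive diagonal. On a sublevel set of $\Psi$, the operator $\Pi(\Omega)=L_{Mb}^TL_{Mb}$ stays in a compact subset of $\mathcal Q_+$. So $Mb$ stays in a compact subset of $\mathcal G$, and $b=(Mb)_\epsilon^{-1}Mb$ stays in a compact subset of $\mathcal N$. ∎

### E. Proof of Lemma 5

Consider any solution of (8), and let $\dot\Gamma$ and $\dot\Delta$ be the variations it induces.

**Step 1: normalization.** Write $S=M^TM$ as above. Let $\dot M$ be the lower triangular solution of $\dot M^TM+M^T\dot M=Z$. In Steps 1–4, replace $(a,b,c)$ by $M(a,b,c)$, and its velocity by $M(\dot a,\dot b,\dot c)+\dot M(a,b,c)$. This changes neither $V,U$ nor their variations. Now $b\in\mathcal G$, $\dot b\in\mathcal E$, and
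$$
L_b^TL_b=\Pi(\Omega),\qquad L_{\dot b}^TL_b+L_b^TL_{\dot b}=\Pi(J\Omega-\Omega J). \tag{9}
$$

**Step 2: an identity.** We have
$$
a\dot V=bk,\qquad \dot aV=\dot b-bk,\qquad \dot a\dot V=(\dot b-bk)k,\qquad a\dot U=\dot c-\dot aU .
$$
Differentiate (4) with $x,x'$ fixed, and then substitute the rows of $a$ and $\dot a$. Put $\nu=\|P^\perp(\dot aU)\|$. Since $P^\perp c=P^\perp\dot c=0$, we obtain
$$
-\langle\dot\Delta a,\dot a\rangle=\|bk\|^2+\langle bk^2,b\rangle-\big(\langle bk,\dot b\rangle+\langle\dot bk,b\rangle\big)+\nu^2. \tag{10}
$$

**Step 3: positivity.** Write $R=R_k$, and let $\varepsilon$ be the least eigenvalue of $\Omega$. Decompose $\Omega=\sum_ix_i\otimes x_i$ as in the proof of Lemma 4. By (5) and (9),
$$
\begin{aligned}
\|bk\|^2=\|xk\|^2&\ge\operatorname{tr}(\Omega R^TR)+\varepsilon\|P^\perp k\|^2,\\
\langle bk^2,b\rangle&=\operatorname{tr}(\Omega R^2),\\
\langle bk,\dot b\rangle+\langle\dot bk,b\rangle&=\operatorname{tr}\big((J\Omega-\Omega J)R\big)=\tfrac12\operatorname{tr}\big(\Omega(R^TR-RR^T)\big).
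\end{aligned}
$$
In (10), the three traces combine to $\frac12\operatorname{tr}\big(\Omega(R+R^T)^2\big)$. By (3), this is at least $\frac\varepsilon2\|Pk+k_\epsilon^T\|^2$. Since $k_\epsilon$ is lower triangular, $\|Pk+k_\epsilon^T\|\ge\|Pk\|$. Therefore
$$
-\langle\dot\Delta a,\dot a\rangle\ge\tfrac\varepsilon2\|k\|^2+\nu^2. \tag{11}
$$

**Step 4: the bound and solvability.** On a level set of $\Psi$, the normalized $b$ and the matrix $\Omega$ range over compact sets. Lemma 1(2) and (9) then give $\|\dot b-bk\|^2\le C_1\|k\|^2$, where $C_1$ depends only on $\mathcal K$, $n$ and the level. By (4),
$$
\langle\Delta a,a\rangle=\|b\|^2,\qquad \langle\Delta\dot a,\dot a\rangle\le C_1\|k\|^2+\nu^2 .
$$

Let $\eta=\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|_{\rm op}$. For a row $\xi$ and $\tilde\xi=(\xi,-R_H\xi)$, we have $\langle\Delta\xi,\xi\rangle=\langle\Gamma\tilde\xi,\tilde\xi\rangle$ and $\langle\dot\Delta\xi,\xi\rangle=\langle\dot\Gamma\tilde\xi,\tilde\xi\rangle$. Hence $-\eta\Delta\preceq\dot\Delta\preceq\eta\Delta$, and (11) yields
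$$
\tfrac\varepsilon2\|k\|^2+\nu^2\le\eta\,\|b\|\,(C_1\|k\|^2+\nu^2)^{1/2}.
$$
This proves $\|k\|\le C_*\eta$.

If $\dot\lambda=0$, then $k=0$. So $\dot b=0$ by (9), $\dot a=0$ by $\dot aV=\dot b-bk$, and $\dot c=0$ by $c=P(aH)$. The constant term of the normalized $\dot b$ is $\dot M$. Hence $Z$ and the original tangent vector vanish as well. The square system (7)–(8) is thus nonsingular, and its solution is analytic.

**Step 5: conservation.** Return to the original variables. By optimality in (6), $I-\Omega^{-1}$ is orthogonal to the subspace
$$
\{X=X^T:\ \Pi(X)=L_b^TS'L_b\text{ for some symmetric }S'\}.
$$
Let $\dot\Omega$ be the derivative of the minimizer along $\dot b$. Differentiating the constraint and subtracting (8) shows that $\dot\Omega-(J\Omega-\Omega J)$ lies in this subspace. Hence
$$
d\Psi(\dot b)=\operatorname{tr}\big((I-\Omega^{-1})\dot\Omega\big)=\operatorname{tr}\big((I-\Omega^{-1})(J\Omega-\Omega J)\big)=0.\qquad∎
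$$

### F. Proof of Theorem 1

**Part 1.** By Lemma 5, the data along the trajectory are $(1-s)\lambda_0+s\lambda$, and $\Psi$ is constant. By Lemmas 3 and 4, the trajectory stays in a compact subset of $\mathcal M$. It therefore exists on $[0,1]$.

**Part 2.** Start at $s=1$ from any model, with data $\lambda$, and follow the same vector field backwards. The same compactness argument shows that the trajectory reaches $s=0$. By Lemma 3, it arrives at some $(\beta,\beta,0)$. This defines the inverse of $\Theta$. Both maps are analytic, because they are flows of a vector field that is analytic in the model and in $\lambda$. Lemma 1(3) gives the last assertion.

**Part 3.** Along the trajectory, $\Gamma_s=I+s(\Gamma-I)$. Hence
$$
\|\Gamma_s^{-1/2}\dot\Gamma_s\Gamma_s^{-1/2}\|_{\rm op}\le\sum_{\gamma\in\{\gamma_-,\gamma_+\}}\frac{|\gamma-1|}{1+s(\gamma-1)} .
$$
Integrating the bound in Lemma 5 proves the claim.

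**Part 4.** Let $m=n=1$, and let $\Xi$ reverse the coefficients of a polynomial in $\mathcal K_N$. Then $\Xi R_f\Xi=R_f^T$, so $\Pi(\Xi X\Xi)=\Pi(X)$ for symmetric $X$. Uniqueness in (6) gives $\Xi\Omega\Xi=\Omega$, while $\Xi J\Xi=-J$. It follows that $\Pi(J\Omega-\Omega J)=0$. By (9), $M\dot b+\dot Mb=0$. The constant term gives $\dot M=0$, and so $\dot b=0$.

For a word window, $\operatorname{tr}R_f=d\operatorname{tr}f_\epsilon$, so $\Pi(I)=dI$. The objective in (6) vanishes only at $\Omega=I$. By Lemma 1(2), $\Psi(b)=0$ therefore holds exactly when $b=I$. Conservation of $\Psi$ completes the proof. ∎

### G. Proof of Theorem 2

**Part 1.** Fix $b$. By Lemmas 1 and 3, $F_b(a,c)=\Lambda(a,b,c)$ is a proper map between connected open sets of equal dimension, and $(b,0)$ is the only preimage of $\lambda_0$. At this point,
$$
\dot V=-b^{-1}\dot a,\qquad \dot T=R_{\dot V}+R_{\dot V}^T,\qquad \dot H=P(b^{-1}\dot c).
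$$
If $\dot T=0$, then $P\dot V=0$ by (3), and so $\dot a=-P(b\dot V)=0$. Likewise, $\dot H=0$ implies $\dot c=0$. Thus $\lambda_0$ is a regular value and $F_b$ has degree $\pm1$. Hence $F_b$ is onto.

**Part 2.** We find a point where the Jacobian of $F_b$ has the opposite sign to the degree.

*Step 1: the sign of the Jacobian.* For $g,g'\in\mathcal K_N$, put
$$
\mathcal B(g,g')=-\langle dF_b(g')\,a,g\rangle=\langle gV,g'V\rangle+\langle ga^{-1}g'V,b\rangle .
$$
For $\dot T=R_f+R_f^T$, we have $\langle\dot Ta,g\rangle=\langle f,(L_a^TL_g+L_g^TL_a)I\rangle$. By Lemma 1(2), this pairing of $\mathcal T$ with $\mathcal K_N$ is nondegenerate for every $a$ in the connected set $\mathcal G$. We may therefore orient the spaces so that the Jacobian has the sign of $\det\mathcal B$.

By part 1, $\det\mathcal B\ne0$ whenever $a=b$. It is positive at $a=b=1$, and $\mathcal N$ is connected. So $F_b$ has degree $+1$ for every $b$.

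Suppose $\det\mathcal B<0$ at some point. By Sard's theorem, some regular value has a preimage of negative sign, and hence at least three preimages. These persist for nearby values. It remains to find such a point.

*Step 2: a $7\times7$ determinant.* On polynomials of degree at most two, define
$$
\mathcal B_b^0(h,h')=\langle hb,h'b\rangle+\langle hh'b,b\rangle .
$$
Let $\rho=9/10$, $r=1-\rho^2$, $\alpha_0=-2/3$ and $\alpha_1=2/3$, and set
$$
b'=(1-\alpha_0\zeta_1^2-\alpha_1\zeta_1\zeta_2\zeta_1)^{-1},\qquad b_\infty=(1-\rho\zeta_2)^{-1}b' .
$$
Left multiplication by $\alpha_0\zeta_1^2+\alpha_1\zeta_1\zeta_2\zeta_1$ has norm $\sqrt{8/9}<1$. So $b_\infty$ is stable, by (R).

No monomial of $b'$ begins with $\zeta_2$, and $b_\infty=b'+\rho\zeta_2b_\infty$. Thus $\|b'\|^2=r\|b_\infty\|^2$. Put
$$
\pi(h)=\frac{\langle hb_\infty,b_\infty\rangle}{\|b_\infty\|^2},\qquad \pi'(h)=\frac{\langle hb_\infty,b'\rangle}{\|b_\infty\|^2}.
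$$
Comparing leading letters gives
$$
\begin{gathered}
\pi(\zeta_2h)=\rho\pi(h),\quad \pi(\zeta_1^2h)=\alpha_0\pi'(h),\quad \pi(\zeta_1\zeta_2\zeta_1h)=\alpha_1\pi'(h),\quad \pi(\zeta_1\zeta_2^2h)=0,\\
\pi'(1)=r,\qquad \pi'(\zeta_2h)=0,\qquad \pi'(\zeta_1h)=\pi(\zeta_1h).
\end{gathered}
$$

Every monomial of $b_\infty$ contains an even number of letters $\zeta_1$. Hence $\mathcal B^0_{b_\infty}/\|b_\infty\|^2$ is block diagonal in the bases $(1,\zeta_2,\zeta_2^2,\zeta_1^2)$ and $(\zeta_1,\zeta_1\zeta_2,\zeta_2\zeta_1)$. With $t_i=\alpha_ir$, its blocks are
$$
\begin{bmatrix}
2&2\rho&2\rho^2&2t_0\\
2\rho&1+\rho^2&\rho+\rho^3&\rho t_0\\
2\rho^2&\rho+\rho^3&1+\rho^4&\rho^2t_0\\
2t_0&0&0&1+\alpha_0t_0
\end{bmatrix},
\qquad
\begin{bmatrix}
1+t_0&\rho&t_1\\
\rho+t_1&1&0\\
\rho t_0&0&1+\rho t_1
\end{bmatrix}.
$$
The first determinant is $2r^2(1-\alpha_0^2r)>0$. The second is
$$
r\big[(1+\rho t_1)(1+\alpha_0-\rho\alpha_1)-\rho\alpha_0t_1\big]=r\big[-1.114\cdot\tfrac4{15}+0.076\big]<0 .
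$$

The truncations of $b_\infty$ converge to it in $\mathcal A$. For every sufficiently large $N\ge5$, the truncation $b$ to degree $N$ is therefore stable and satisfies $\det\mathcal B_b^0<0$. Fix such $N$ and $b$.

*Step 3: the denominator.* Let $j=N-2$ and $a=1-\tau\zeta_2^j$, with $0<\tau<1$. Let $\mathcal U$ be the span of the monomials in $\mathcal K_N$ that do not end in $\zeta_2^j$. Then
$$
\mathcal K_N=\{ha:\deg h\le2\}\oplus\mathcal U,\qquad \mathcal B(ha,h'a)=\mathcal B_b^0(h,h').
$$

As $\tau\to1$, the two off-diagonal blocks of $\mathcal B$ stay bounded, because their entries are inner products with fixed polynomials. The same holds for the second term of $\mathcal B$ on $\mathcal U$.

For $g\in\mathcal U$, the series $g\zeta_2^{ij}$, $i\ge0$, have disjoint supports. Hence
$$
\|gV\|^2\ge\frac{\|ga^{-1}\|^2}{\|b^{-1}\|_1^2}=\frac{\|g\|^2}{(1-\tau^2)\|b^{-1}\|_1^2}.
$$
The least eigenvalue of the symmetric part of the $\mathcal U$-block thus tends to infinity. That block eventually has positive determinant, and its inverse tends to zero. Its Schur complement tends to $\mathcal B_b^0$. Therefore $\det\mathcal B<0$ for $\tau$ close to $1$. ∎
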